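# A Short Proof that Blocking-augmented Sampling Outperforms or Matches Weighted Wander Join

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocking-augmented sampling (BaS) estimates an aggregate over a join whose condition is expensive to evaluate. It uses a pilot sample to decide which strata to evaluate exhaustively and which to sample. Zhu, Jin, Mo, and Kang show that BaS asymptotically outperforms or matches Weighted Wander Join (WWJ), an importance sampler. Their proof first establishes convergence to the optimal allocation and then expands the ratio of two mean squared errors (MSEs).

We give a direct proof that needs neither step. The reciprocal of the estimated MSE is a sum of two terms, one for each sampling stage, and each term has a one-line lower bound. One inequality then gives both cases of the theorem, with explicit constants and for every split of the budget. We also make the theorem's implicit conventions precise and show by example that they are needed.

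## 1 Introduction

Suppose an analyst wants to count the pairs of listings in two catalogs that describe the same product. A language model or a human labeler, called the *Oracle*, can decide each pair, but the analyst can afford only $b$ decisions. Zhu et al. [1] propose two estimators for such queries. WWJ samples pairs according to embedding similarity. BaS spends $b_1$ Oracle calls on a pilot, evaluates some high-similarity strata in full, and samples the others. Their main result [1, Theorem 6.2] is that the MSE of BaS exceeds that of WWJ by at most $\mathcal O(b^{-1}b_1^{-1/2})$. Under two further conditions, BaS gains an explicit factor.

**The Existing Proof.** The only proof we know is the original one [1, Appendices B.2–B.3]. Its first half proves concentration of the pilot means and variances, propagates the errors through sums, products, and quotients, and concludes that the selected allocation is nearly optimal. Its second half expands both MSEs, rearranges their ratio, and applies Hölder's inequality.

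**Adding Precisions.** We work with the precision, that is, the reciprocal of the MSE. The estimated precision of BaS is a pilot term plus a second-stage term. Blocking can only increase the first term, and BaS maximizes the second by definition. We can therefore compare the selected allocation with any fixed one, and the optimal allocation never enters the argument.

This paper contributes the following:

1. A three-step proof of the comparison theorem (Appendix A.3). Its only outside ingredients are the law of total variance and the formula for the variance of a sample variance.
2. A finite-sample form of the theorem that holds both with high probability and in expectation.
3. An account of how the statement in [1] must be read, including a corrected misprint, with counterexamples to the alternatives (§3.3).

## 2 Background

Let $D$ be the finite cross product of the tables, $O:D\to\{0,1\}$ the Oracle, and $g:D\to\mathbb R$ an attribute. A `SUM` query asks for $\mu=\sum_{x\in D}g(x)O(x)$. A `COUNT` query is the case $g=1$.

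### 2.1 Weighted Wander Join

The similarity scores define a probability distribution $W>0$ on $D$. Under $W$, the variable $Y=gO/W$ has mean $\mu$. Let $\sigma^2$ be its variance. WWJ averages $Y$ over $b$ independent draws, so

$$MSE^{(\mathrm{WWJ})}=\sigma^2/b .$$

### 2.2 Blocking-augmented Sampling

We restate [1, Algorithm 4] for a budget $b=b_1+b_2$.

**Stratification.** The set $D$ is partitioned into strata $D_0,\dots,D_K$ with $|D_1|+\dots+|D_K|\le\alpha b$, where $\alpha<1$. Let $p_i=W(D_i)$, and let $v_i$ be the variance of $Y$ under $W(\cdot\mid D_i)$. We assume that some $v_i$ is positive, since otherwise BaS makes no error.

An *allocation* is a set $\beta\subseteq\{1,\dots,K\}$ of strata to be *blocked*, or evaluated in full. It must leave a positive budget $b_s=b_2-\sum_{i\in\beta}|D_i|$ for the *sampling regime* $D_s=\bigcup_{i\notin\beta}D_i$. We write

$$W_s=W(\cdot\mid D_s),\qquad t_\beta=\frac{b_s}{W(D_s)},\qquad V_\beta=\sum_{i\notin\beta}p_iv_i .$$

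**Pilot Sampling.** BaS takes $b_1p_i$ independent draws from each $W(\cdot\mid D_i)$ and computes the unbiased sample variances $\hat v_i$ of $Y$. With $\hat V_\beta=\sum_{i\notin\beta}p_i\hat v_i$, it selects

$$\hat\beta\in\arg\min_\beta\ \hat V_\beta/t_\beta . \tag{1}$$

**Sampling and Blocking.** Under an allocation $\beta$, BaS sums the blocked strata exactly. Every other stratum receives $t_\beta p_i$ new draws and contributes $p_i$ times the average of $Y$ over its draws from both stages. For fixed $\beta$, this estimate is unbiased, and

$$MSE(\beta)=\sum_{i\notin\beta}\frac{p_i^2v_i}{(b_1+t_\beta)p_i}=\frac{V_\beta}{b_1+t_\beta}. \tag{2}$$

The second-stage draws alone would give $M(\beta)=V_\beta/t_\beta$, which is the objective estimated in (1).

Following [1], we assess BaS by evaluating the fixed-allocation MSE at the selected allocation:

$$MSE^{(\mathrm{BaS})}=MSE(\hat\beta).$$

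Also following [1], we treat the sample sizes as integers. Each stratum needs at least two pilot draws for $\hat v_i$ to be defined.

## 3 Theoretical Analysis

We state the results here and prove them in Appendix A. For $v_i>0$, let $\kappa_i$ be the kurtosis of $Y$ in stratum $i$, that is, its fourth central moment divided by $v_i^2$. Given $\delta\in(0,1)$, put

$$\Gamma=\sum_{i:\,v_i>0}\frac{\kappa_i}{p_i},\qquad \varepsilon=\sqrt{\frac{2\Gamma}{\delta b_1}} .$$

The constants in $\mathcal O(\cdot)$ depend only on bounds for $\Gamma$, $\sigma^2$, $1/(1-\alpha)$, and $1/\delta$.

### 3.1 The Selected Allocation Is Nearly Optimal

For completeness, we recover [1, Theorem 6.1]. Our proof of the main theorem does not use it.

**Theorem 1.** *Let $\beta^\ast$ minimize $M$. If $\varepsilon<1$, then with probability at least $1-\delta$,*

$$0\le M(\hat\beta)-M(\beta^\ast)\le\frac{2\varepsilon}{1-\varepsilon}\,M(\beta^\ast).$$

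### 3.2 BaS Is at Least as Accurate as WWJ

**Notation.** Let $\tilde D$ and $\tilde D_s$ be the sets of matching tuples in $D$ and $D_s$, and let $m$ and $m_s$ be their sizes. When $m_s>0$, define

$$A=\frac1{m^2}\sum_{x\in\tilde D}\frac1{W(x)},\qquad A_s=\frac1{m_s^2}\sum_{x\in\tilde D_s}\frac1{W_s(x)},\qquad R=\frac{m_s^2/b_s}{m^2/b}\cdot\frac{A_s}{A}.$$

The proof in [1] assumes that the attribute is independent of the join, and uses this to factor the moments of $g$ out of sums over matching tuples. We need only the following instances of that factorization: for some constants $\gamma_1,\gamma_2$ and both $S\in\{\tilde D,\tilde D_s\}$,

$$\sum_{x\in S}g(x)=\gamma_1|S|,\qquad \sum_{x\in S}\frac{g(x)^2}{W(x)}=\gamma_2\sum_{x\in S}\frac1{W(x)}. \tag{I}$$

Every `COUNT` query satisfies (I).

**Theorem 2** ([1, Theorem 6.2], with explicit constants). *If some allocation satisfies* (I) *and*

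$$A_s\le A,\qquad m_s^2/b_s\le m^2/b, \tag{3}$$

*let $C=R/(1+Rb_1/b)$, so that $C<R\le1$. Otherwise, let $C=1$. Then, with probability at least $1-\delta$,*

$$MSE^{(\mathrm{BaS})}\le\Big(C+\frac{2\varepsilon}{1-\alpha}\Big)MSE^{(\mathrm{WWJ})}=C\cdot MSE^{(\mathrm{WWJ})}+\mathcal O\big(b^{-1}b_1^{-1/2}\big).$$

*The same bound holds for the expectation of $MSE^{(\mathrm{BaS})}$, with $\sqrt{2\Gamma/b_1}$ in place of $\varepsilon$.*

**Case 1: BaS outperforms WWJ.** The conditions make the second stage alone worth $b/R$ draws of WWJ, and the pilot adds $b_1$ more. Zhu et al. write this case as an equality with an unspecified coefficient below $R$. That form follows by replacing $C$ with $\min\{C,\,MSE^{(\mathrm{BaS})}/MSE^{(\mathrm{WWJ})}\}$.

**Case 2: BaS matches WWJ.** Blocking nothing is always allowed, so the two stages are worth at least $b_1+b_2=b$ draws. This case needs no assumption on $g$.

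### 3.3 Scope of the Statement

The statement in [1] needs four clarifications. Appendix B shows that each is necessary.

1. **A misprint.** The printed conditions have $D$ in place of $\tilde D$ on the right-hand sides of (3). We use the conditions from the proof in [1, Appendix B.3], together with its definition of $b_s$.
2. **Independence.** This assumption appears in the proof in [1] but not in the statement. Case 1 is false without it.
3. **Pilot draws.** Algorithm 4 of [1] merges both stages, whereas the calculation in its appendix uses $M$, which omits the pilot. Case 2 is false for $M$, so (2) counts both stages. Case 1 does hold for $M(\hat\beta)$, with a coefficient at most $R$, by Theorem 1 and inequality (6) below.
4. **Evaluation at $\hat\beta$.** Substituting $\hat\beta$ into a fixed-allocation formula ignores the dependence between $\hat\beta$ and the pilot means. For the unconditional error $\mathbb E(\hat\mu-\mu)^2$ of the output $\hat\mu$, the bound can fail when two allocations nearly tie.

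Away from ties, the bound extends to the unconditional error as well.

**Proposition 3.** *Suppose that $\rho\in(0,1)$ satisfies $(1-\rho)M(\beta)>(1+\rho)M(\beta^\ast)$ for all $\beta\ne\beta^\ast$. Then, with $C$ as in Theorem 2,*

$$\mathbb E(\hat\mu-\mu)^2\le\Big(C+\frac{5\Gamma}{(1-\alpha)^2\rho\sqrt{b_1}}\Big)MSE^{(\mathrm{WWJ})} .$$

## 4 Related Work

**Approximate query processing.** WWJ builds on Wander Join [2]. BaS, its two theorems, and the conditions (3) are due to Zhu et al. [1]. We keep their use of the empty allocation in Case 2, and our proof of Theorem 1 is a shortened form of theirs. Kang et al. [3] earlier analyzed pilot-based stratified sampling for queries with expensive predicates.

**Variance reduction.** It is classical that proportional stratification does not increase the variance of sampling with replacement [4]. The Hölder step in [1] amounts to this fact. The closest precedent for our Step 1 is the work of Liu et al. [5]. They sum high-probability terms exactly, sample the rest, and compare the result with plain sampling by the law of total variance. Their choice of terms does not involve a pilot.

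**Reusing a pilot.** The additivity of precisions is the familiar principle behind inverse-variance weighting. The pilot's role as a safeguard resembles defensive importance sampling [6]. Wang and Xi [7] analyze pooled estimators when the learned sampling rule varies smoothly with the pilot, and Lin et al. [8] compare two-stage designs with uniform sampling in finite samples. The rule (1) is discrete, and its behavior near ties is an instance of the non-uniformity known from model selection [9].

## 5 Conclusion

The comparison between BaS and WWJ follows from bounding the precision of each stage separately. This removes the convergence theorem, the error propagation rules, and the stratum-wise expansion from the proof. It also explains the strict improvement and shows why the pilot budget is not lost.

## A Theoretical Justification

### A.1 Setup

Let $\eta=\max_{i:\,v_i>0}|\hat v_i/v_i-1|$. Since $v_i=0$ forces $\hat v_i=0$,

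$$|\hat V_\beta-V_\beta|\le\eta V_\beta\quad\text{for all }\beta. \tag{4}$$

For $n\ge2$ i.i.d. draws with variance $v$ and kurtosis $\kappa$, the unbiased sample variance has variance $\frac{v^2}{n}\big(\kappa-\frac{n-3}{n-1}\big)$ [10, §27.4]. This is at most $2\kappa v^2/n$ because $\kappa\ge1$. Bounding the maximum by a sum and applying Markov's inequality, we get

$$\mathbb E\eta^2\le2\Gamma/b_1,\qquad \mathbb P[\eta>\varepsilon]\le\delta. \tag{5}$$

### A.2 The Selected Allocation Is Nearly Optimal

*Proof of Theorem 1.* By (4) and (1),

$$(1-\eta)M(\hat\beta)\le\hat V_{\hat\beta}/t_{\hat\beta}\le\hat V_{\beta^\ast}/t_{\beta^\ast}\le(1+\eta)M(\beta^\ast).$$

Rearrange on the event $\eta\le\varepsilon$ and apply (5). ∎

### A.3 BaS Is at Least as Accurate as WWJ

*Proof of Theorem 2.* In Case 1, let $\beta$ be the given allocation and let $r=R$. In Case 2, let $\beta=\emptyset$ and $r=b/b_2$. In both cases, $b_1+b/r=b/C$.

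**Step 1: The fixed allocation.** We claim that

$$V_\emptyset\le\sigma^2,\qquad V_\beta/t_\beta\le r\sigma^2/b. \tag{6}$$

For any allocation, let $\sigma_s^2$ be the variance of $gO/W_s=W(D_s)\,Y$ under $W_s$. Conditioning on the stratum, the law of total variance gives $\sigma_s^2\ge W(D_s)V_\beta$, that is, $V_\beta/t_\beta\le\sigma_s^2/b_s$. Taking the empty allocation proves the first inequality in (6), and also the second in Case 2. In Case 1, (I) and $A_s\le A$ give

$$\frac{\sigma_s^2}{m_s^2}=\gamma_2A_s-\gamma_1^2\le\frac{A_s}{A}\big(\gamma_2A-\gamma_1^2\big)=\frac{A_s}{A}\cdot\frac{\sigma^2}{m^2},$$

so $\sigma_s^2/b_s\le R\sigma^2/b$.

**Step 2: Adding precisions.** We read a positive number divided by zero as $+\infty$. Then

$$\frac{b_1+t_{\hat\beta}}{\hat V_{\hat\beta}}\ \ge\ \frac{b_1}{\hat V_\emptyset}+\frac{t_\beta}{\hat V_\beta}\ \ge\ \frac{b_1+b/r}{(1+\eta)\sigma^2}\ =\ \frac{b}{(1+\eta)C\sigma^2}. \tag{7}$$

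The first inequality uses $\hat V_{\hat\beta}\le\hat V_\emptyset$ and the selection rule (1). The second uses (4) and (6).

**Step 3: Returning to true variances.** By (4) and (6), $V_{\hat\beta}\le\hat V_{\hat\beta}+\eta\sigma^2$. Since $W(D_s)\le1$ and at most $\alpha b$ tuples are blocked, $b_1+t_{\hat\beta}\ge(1-\alpha)b$. Thus (7) and $C\le1$ give, for every outcome of the pilot,

$$MSE(\hat\beta)\le\frac{\hat V_{\hat\beta}+\eta\sigma^2}{b_1+t_{\hat\beta}}\le\Big((1+\eta)C+\frac{\eta}{1-\alpha}\Big)\frac{\sigma^2}{b}\le\Big(C+\frac{2\eta}{1-\alpha}\Big)\frac{\sigma^2}{b}.$$

Both assertions follow from (5). ∎

## B Justification of the Scope

This appendix supports §3.3. It is not needed for Theorem 1 or Theorem 2.

### B.1 The Unconditional Error Away from Ties

*Proof of Proposition 3.* Let $Z_i$ be the sum of $Y-\mathbb E[Y\mid D_i]$ over the pilot draws in stratum $i$. Given the pilot, the expected squared error is $L_{\hat\beta}$, where

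$$L_\beta=\frac{\big(\sum_{i\notin\beta}Z_i\big)^2+t_\beta V_\beta}{(b_1+t_\beta)^2}\le\frac{\big(\sum_i|Z_i|\big)^2+b\sigma^2}{(1-\alpha)^2b^2}. \tag{8}$$

If $v_i=0$, then $Z_i=0$. Otherwise, expanding the fourth power gives $\mathbb EZ_i^4\le3\kappa_i(b_1p_iv_i)^2$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\Big\|\sum_i|Z_i|\Big\|_4^2\le b_1V_\emptyset\sum_{i:\,v_i>0}\sqrt{3\kappa_i}\le\sqrt{3\Gamma}\,b\sigma^2 .$$

Since $\Gamma\ge1$, it follows that $\|L_{\hat\beta}\|_2\le3\sqrt\Gamma\,\sigma^2/((1-\alpha)^2b)$.

By (4) and the hypothesis, $\eta\le\rho$ forces $\hat\beta=\beta^\ast$. Hence (5) gives $\mathbb P[\hat\beta\ne\beta^\ast]\le2\Gamma/(\rho^2b_1)$. Step 2, applied with exact variances, gives $\mathbb EL_{\beta^\ast}=MSE(\beta^\ast)\le C\sigma^2/b$. The result follows by substituting these three bounds into

$$\mathbb EL_{\hat\beta}\le\mathbb EL_{\beta^\ast}+\|L_{\hat\beta}\|_2\,\mathbb P[\hat\beta\ne\beta^\ast]^{1/2}.\qquad∎$$

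### B.2 Counterexamples to Other Readings

All examples have $K=1$, $|D_0|=|D_1|=6n$, uniform $W$, and $b=10n$, where $n$ is a large even square. We scale `COUNT` by $1/|D|$, so that $Y=O$.

**The Printed Conditions.** Take `COUNT` with $b_1=n$, and let exactly the tuples of $D_0$ match. For $\beta=\{1\}$, the printed conditions read $1\le1$ and $12n\le14.4n$. However, $R=5/3$, contrary to the conclusion $R\le1$.

**Dropping Independence.** Take $b_1=n$ and let all tuples match. Let $Y$ be $1$ on half of $D_0$, $-1$ on the other half, and $0$ on $D_1$. Then $\beta=\{1\}$ satisfies (3) with $R=5/6$. Yet both allocations have $V_\beta=\sigma^2$ and $t_\beta\le9n$, so $MSE(\beta)\ge MSE^{(\mathrm{WWJ})}$.

**Discarding the Pilot.** Take `COUNT`, and let a third of each stratum match. With $b_1=2n$, both allocations have $M(\beta)=\frac54MSE^{(\mathrm{WWJ})}$, so Case 2 fails for $M$. With $b_1=n$, the allocation $\{1\}$ satisfies (3) and $M(\beta^\ast)=R\cdot MSE^{(\mathrm{WWJ})}$, so the coefficient for $M$ can equal $R$.

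**The Unconditional Error near a Tie.** Take `COUNT` with $b_1=2n$, and let the match rates be $1/3$ in $D_0$ and $1/3-n^{-1/2}$ in $D_1$. Then $v_0$, $v_1$, and $\sigma^2$ tend to $2/9$, and $\Gamma$ stays bounded. By the central limit theorem,

$$\frac{3}{2\sqrt n}\,(Z_1+Z_0,\ Z_1-Z_0)\ \Rightarrow\ (T,U),$$

where $T$ and $U$ are independent standard normal variables.

Here $t_\emptyset=8n$ and $t_{\{1\}}=4n$, so (1) blocks $D_1$ when $\hat v_1>\hat v_0$. With probability tending to one, this happens exactly when $D_1$ has the larger pilot match rate. In the limit, this is the event $U>3/2$. By (8), $bL_{\hat\beta}/\sigma^2$ converges in distribution to

$$\frac{T^2+4}{5}\,\mathbf 1_{U\le3/2}+\frac{5\big((T-U)^2+4\big)}{36}\,\mathbf 1_{U>3/2}.$$

Applying Fatou's lemma and integrating out $T$ gives

$$\liminf_{n\to\infty}\frac{\mathbb E(\hat\mu-\mu)^2}{MSE^{(\mathrm{WWJ})}}\ge1+\mathbb E\Big[\frac{5U^2-11}{36}\,\mathbf 1_{U>3/2}\Big]>1 .$$

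Hence the separation hypothesis in Proposition 3 cannot be dropped.
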